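# Line Decomposition for Strongly Convex Multiobjective Optimization: Optimal Exponents for the Number of Directions

Claude

*Autonomous unpublished manuscript*

**Abstract** The line decomposition theorem of Soriano, Mitkovski and Wiecek (2025) expresses the efficient set of a multiobjective optimization problem (MOP) as an intersection over all directions of the decision space. We determine how many directions are needed for Hausdorff error $\varepsilon$. Fix $n,p\ge2$, and consider $p$ smooth, strongly convex objectives on a convex body in $\mathbb R^n$, within a fixed and sufficiently wide range of conditioning. The worst-case number of directions grows like $\varepsilon^{-\gamma}$. Here $\gamma=n-1$ if the directions are fixed in advance, $\gamma=\min\{n-1,\,n/2+p-1\}$ if they may depend on the feasible set, and $\gamma=\min\{n,p\}-1$ if they may also depend on the objectives. The upper and lower bounds agree up to constants, except for a factor $\sqrt{\log(1/\varepsilon)}$ in the second case when $n>2p$. For continuous, strictly convex objectives, we also extend the convergence of the method from polytopes to all convex bodies.

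**Keywords** vector optimization · efficient set · line decomposition · Hausdorff distance · self-concordant barrier

## 1 Introduction

Design, planning and allocation problems usually involve criteria that cannot all be optimized at once, so their solution is a set of efficient decisions [7]. When there are many decision variables, it is natural to split the feasible set into pieces of low dimension, solve the MOP on each piece, and assemble the answers.

Cuenca Mira and Miguel García [5] assemble the answers by a second minimization. Soriano, Mitkovski and Wiecek [17] showed that unions and intersections suffice when several partitions are used. Their principal application partitions the feasible set into parallel lines, once for every direction. For strictly convex objectives on a polytope, they prove that discretizations converge as an iterated limit, without a rate. They also show that $n$ suitable directions are exact for two positive definite quadratics with a common Hessian and feasible minimizers.

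The choice of directions is a familiar issue in neighboring areas. For one smooth objective and linear constraints, finitely many generators of the tangent cones suffice [12]. For several objectives, even coordinate blocks can fail to detect that a point is dominated [4], and the stationarity analysis of direct multisearch uses dense sets of directions [6]. We are not aware of earlier bounds on the number of directions that line decomposition needs for a given Hausdorff error.

Our aim is a quantitative form of the decomposition theorem, with optimal exponents, for smooth and strongly convex MOPs. A uniform net on the sphere gives error $\varepsilon$ with $O(\varepsilon^{-(n-1)})$ directions. We show that when $n>2p$, every convex body admits a much smaller set, of size $O(\varepsilon^{-(n/2+p-1)}\sqrt{\log(1/\varepsilon)})$, that works for all objectives of a given conditioning. This exponent cannot be lowered, and when $n\le2p$ the uniform net has optimal order in the worst case. We also find the exact order for directions tailored to the objectives. Our constants depend on $n$, $p$ and the conditioning, and we do not analyze the cost of computing the directions.

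The upper bounds combine the descent subproblem of Fliege and Svaiter [8] with a self-concordant barrier [14]. From convex approximation we borrow coverings by local ellipsoids [1] and the principle, used by Arya, da Fonseca and Mount [2, 3], that small regions are few because their duals are large. We apply this principle by integrating a Hessian determinant, a device used for instance by Klartag [10].

Section 2 collects the background, and Section 3 states the main theorem. The directions are constructed in Section 4, and the lower bounds are proved in Section 5. Section 6 treats convergence with finitely many lines, Section 7 treats a fixed polytope, and Section 8 concludes.

## 2 Notation and Preliminaries

We recall the decomposition theorem of [17] and the published tools that we use. Throughout, $n,p\ge2$, $\|\cdot\|$ is the Euclidean norm, and $B(x,\rho)$ is a closed ball. A *convex body* is a compact convex set with nonempty interior. The Hausdorff distance is denoted by $d_H$.

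### 2.1 Multiobjective Optimization

We minimize $f=(f_1,\dots,f_p)$ over $X\subseteq\mathbb R^n$. A point $z$ *dominates* $x$ if $f_i(z)\le f_i(x)$ for all $i$ and $f(z)\ne f(x)$. For $Z\subseteq X$, the *efficient set* $\mathcal E(Z)$ consists of the points of $Z$ that no point of $Z$ dominates. Let $\Delta$ be the unit simplex in $\mathbb R^p$, and put $f_\lambda=\sum_i\lambda_if_i$ for $\lambda\in\Delta$.

**Proposition 2.1** ([7, 15]) *Let $X$ be nonempty, compact and convex, and let each $f_i$ be continuous and strictly convex. Then every point of $X\setminus\mathcal E(X)$ is dominated by an efficient point. Moreover, $\mathcal E(X)=\{z(\lambda):\lambda\in\Delta\}$, where $z(\lambda)$ is the unique minimizer of $f_\lambda$ on $X$.*

For $d\in\mathbb S^{n-1}$, let $P(d)$ be the orthogonal projection of $X$ onto $d^\perp$, and set
$$X(d,x)=(x+\mathbb Rd)\cap X,\qquad A(d)=\bigcup_{x\in P(d)}\mathcal E(X(d,x)).$$

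**Theorem 2.1** ([17, Theorem 4.1]) *If $X$ is compact and $f$ is continuous, then $\mathcal E(X)=\bigcap_{d\in\mathbb S^{n-1}}A(d)$.*

### 2.2 Barriers and Nets

For a function $H$ with positive definite Hessian, write $\|w\|_{H,y}=(w^T\nabla^2H(y)w)^{1/2}$. Every convex body has a self-concordant barrier with parameter $n$ [14, 11]. The standard properties of such barriers [13, Sections 4.1–4.2] give the following statement.

**Theorem 2.2** *Let $X$ be a convex body. There is a $C^3$ function $F$ on $\operatorname{int}X$ that has a positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies*
$$|\nabla F(y)^Tw|\le\sqrt n\,\|w\|_{F,y},\qquad \nabla F(y)^T(z-y)\le n \tag{1}$$
*for $y\in\operatorname{int}X$, $z\in X$ and $w\in\mathbb R^n$. Let $H$ be $F$ or the sum of $F$ and a convex quadratic, and put $\rho=\|y'-y\|_{H,y}$. Then the following hold.*

1. *If $\rho<1$, then $y'\in\operatorname{int}X$ and $(1-\rho)\|w\|_{H,y}\le\|w\|_{H,y'}\le(1-\rho)^{-1}\|w\|_{H,y}$ for all $w$.*
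2. *If $y'\in\operatorname{int}X$, then $(\nabla H(y')-\nabla H(y))^T(y'-y)\ge\rho^2/(1+\rho)$.*

Apply item 2 with $H=F$ and $y'=(y+z)/2$. By (1), $\nabla F(y')^T(y'-y)=\nabla F(y')^T(z-y')\le n$. Since $\rho^2/(1+\rho)\ge\rho-1$, we obtain
$$\|z-y\|_{F,y}\le2n+2+\nabla F(y)^T(y-z)\qquad(y\in\operatorname{int}X,\ z\in X). \tag{2}$$

The next result is the $\varepsilon$-net theorem [9] for ellipsoids, combined with John's theorem; see also [16].

**Theorem 2.3** *Let $B\subseteq\mathbb R^n$ be a ball and $0<\eta\le1/2$. Some set of at most $C(n)\eta^{-1}\log(1/\eta)$ points meets every compact convex subset of $B$ whose volume is at least $\eta\operatorname{vol}B$.*

## 3 Decomposition with Finitely Many Directions

The general decomposition theorem in [17] assumes a domination property on every block of the partitions, and that every two points share a block. The following elementary observation gives the exact requirement.

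**Proposition 3.1** *Let $X$ and $f$ be arbitrary, and let $\{X_\alpha^\beta\}_\alpha$, $\beta\in\mathcal B\neq\emptyset$, be partitions of $X$. A point $x\in X$ belongs to $\bigcap_\beta\bigcup_\alpha\mathcal E(X_\alpha^\beta)$ if and only if no block contains both $x$ and a point dominating $x$.*

*Proof* For each $\beta$, the point $x$ lies in exactly one block. It belongs to the union over $\alpha$ precisely when it is efficient in that block. □

For $D\subseteq\mathbb S^{n-1}$, put $\mathcal E_D(X)=X\cap\bigcap_{d\in D}A(d)$. By Proposition 3.1, a point $x\in X$ lies outside $\mathcal E_D(X)$ exactly when it is dominated by a feasible point $x+\tau d$ with $d\in D$ and $\tau\in\mathbb R$. In particular $\mathcal E(X)\subseteq\mathcal E_D(X)$. The *error* of $D$ is
$$d_H(\mathcal E_D(X),\mathcal E(X))=\sup_{x\in\mathcal E_D(X)}\operatorname{dist}(x,\mathcal E(X)).$$

**Definition 3.1** Fix $0<r<1$ and $L\ge1$. A problem $(X,f)$ is *admissible* if $X$ is a convex body with $B(0,r)\subseteq X\subseteq B(0,1)$, each $f_i$ is $C^1$ near $X$, and for all $x,z\in X$,
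$$f_i(z)\ge f_i(x)+\nabla f_i(x)^T(z-x)+\tfrac12\|z-x\|^2,$$
$$\|\nabla f_i(x)\|\le L,\qquad\|\nabla f_i(x)-\nabla f_i(z)\|\le L\|x-z\|.$$

After translation and scaling, every MOP on a convex body with strongly convex objectives and Lipschitz gradients is admissible for some $r$ and $L$.

**Definition 3.2** Consider the least $k$ such that every admissible problem has a set $D$ of at most $k$ directions with error at most $\varepsilon$. We denote this number by

- $K_0(\varepsilon)$ if the same $D$ must serve all admissible problems;
- $K_1(\varepsilon)$ if $D$ may depend on $X$ but not on $f$;
- $K_2(\varepsilon)$ if $D$ may depend on both $X$ and $f$.

We can now state the main result. From here on, $c$ and $C$ are positive constants that depend only on $n,p,r,L$ and may change from line to line. Numbered constants stay fixed.

**Theorem 3.1** *Let $n,p\ge2$. There are $r_0,L_0>0$, depending only on $n$, such that the following hold for $r\le r_0$, $L\ge L_0$ and all sufficiently small $\varepsilon>0$.*

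1. $c\,\varepsilon^{-(n-1)}\le K_0(\varepsilon)\le C\varepsilon^{-(n-1)}$.
2. *If $n\le2p$, then $c\,\varepsilon^{-(n-1)}\le K_1(\varepsilon)\le C\varepsilon^{-(n-1)}$. If $n>2p$, then*
$$c\,\varepsilon^{-(n/2+p-1)}\le K_1(\varepsilon)\le C\varepsilon^{-(n/2+p-1)}\sqrt{\log(1/\varepsilon)}.$$
3. $c\,\varepsilon^{-(\min\{n,p\}-1)}\le K_2(\varepsilon)\le C\varepsilon^{-(\min\{n,p\}-1)}$.

*The upper bounds hold for all $0<r<1$ and $L\ge1$.*

*Remark 3.1* For two objectives and $n\ge5$, the best worst-case errors with $k$ directions therefore have the orders $k^{-1/(n-1)}$, $k^{-2/(n+2)}$ and $k^{-1}$, respectively. The second is determined up to a logarithmic factor.

## 4 Construction of the Directions

In this section $(X,f)$ is admissible. We sort the inefficient points by scale and construct directions for one scale at a time.

For $x\in X$, write $g_i=\nabla f_i(x)$ and $g_\lambda=\sum_i\lambda_ig_i$. Following [8], define
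$$\psi(z)=\max_i g_i^T(z-x)+\tfrac12\|z-x\|^2,\qquad U(x)=-\min_{z\in X}\psi(z)\in[0,L^2/2].$$
If an efficient point $z$ dominates $x$, strong convexity gives
$$g_i^T(z-x)\le-\tfrac12\|z-x\|^2\quad\text{for all } i. \tag{3}$$
Evaluating $\psi$ at $(x+z)/2$ shows that $U(x)\ge\operatorname{dist}(x,\mathcal E(X))^2/8$.

Let $X_\delta=\{x\in X:2n\delta\le U(x)<4n\delta\}$. Every $x\in X$ with $\operatorname{dist}(x,\mathcal E(X))>\varepsilon$ then belongs to $X_\delta$ for some
$$\delta\in\{2^j:j\in\mathbb Z\},\qquad\varepsilon^2/(32n)<\delta\le L^2. \tag{4}$$
Fix such a $\delta$. We use the bound $\delta\le L^2$ without comment when absorbing terms into constants. With $F$ as in Theorem 2.2, put
$$\Phi(y)=F(y)+\frac{\|y\|^2}{2\delta},\qquad\|w\|_y=\|w\|_{\Phi,y},\qquad Y_\delta=\{y\in\operatorname{int}X:\|\delta\nabla\Phi(y)\|\le L+1\}.$$
These objects do not depend on $f$, and $\|w\|_y^2=\|w\|_{F,y}^2+\|w\|^2/\delta$.

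The first lemma assigns to each point of $X_\delta$ a descent step whose endpoint can be perturbed.

**Lemma 4.1** *There is a constant $C_1\ge1$ such that*
$$\|w\|/\sqrt\delta\le\|w\|_y\le C_1\|w\|/\delta\qquad(y\in Y_\delta,\ w\in\mathbb R^n). \tag{5}$$
*Moreover, for each $x\in X_\delta$ there are $y\in Y_\delta$ and $\lambda\in\Delta$ such that, with $u=y-x$,*

1. $\delta\nabla\Phi(y)=x-g_\lambda$;
2. *$g_i^Tu\le-\delta$ for all $i$;*
3. *$\|u\|_y\le C_1$, and $|g_\lambda^Tw|\le C_1\delta\|w\|_y$ for all $w$;*
4. $\|x-z(\lambda)\|\le C_1\sqrt\delta$.

*Proof* If $y\in Y_\delta$, then $\|\nabla F(y)\|\le(L+2)/\delta$. For a unit vector $w$, apply (2) to $z=\pm rw$. The triangle inequality gives $r\|w\|_{F,y}\le2n+2+2(L+2)/\delta$, and (5) follows.

Given $x\in X_\delta$, let $y$ minimize $\psi+\delta F$ on $\operatorname{int}X$. By the optimality condition, some $\lambda\in\Delta$ supported on the indices that maximize $g_i^Tu$ satisfies
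$$g_\lambda+u+\delta\nabla F(y)=0. \tag{6}$$
This is item 1, and it implies $y\in Y_\delta$.

The convex function $\psi_\lambda(z)=g_\lambda^T(z-x)+\frac12\|z-x\|^2$ has value $\psi(y)$ and gradient $-\delta\nabla F(y)$ at $y$. By (1),
$$\psi(z)\ge\psi_\lambda(z)\ge\psi(y)-n\delta\qquad(z\in X). \tag{7}$$
Hence $-4n\delta\le-U(x)\le\psi(y)\le-U(x)+n\delta\le-n\delta$, which gives item 2.

By (6),
$$\delta\nabla F(y)^Tu+\tfrac12\|u\|^2=-\psi(y)\le4n\delta.$$
Also $\nabla F(y)^Tu\ge-n$ by (1). Thus $\|u\|^2\le10n\delta$ and $\nabla F(y)^Tu\le4n$, and (2) gives $\|u\|_{F,y}\le6n+2$. This bounds $\|u\|_y$. From (6), (1) and (5),
$$|g_\lambda^Tw|\le\|u\|\|w\|+\delta\sqrt n\,\|w\|_y\le(\sqrt{10n}+\sqrt n)\,\delta\|w\|_y,$$
which completes item 3. Finally, strong convexity and (7) give
$$\tfrac12\|x-z(\lambda)\|^2\le f_\lambda(x)-f_\lambda(z(\lambda))\le-\psi_\lambda(z(\lambda))\le5n\delta.\qquad\square$$

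We fix one choice of $y,\lambda,u$ for each $x\in X_\delta$. Let $W=\operatorname{span}\{g_i-g_\lambda:1\le i\le p\}$, and let $\pi_W$ be the orthogonal projection onto $W$. Since $\sum_i\lambda_i(g_i-g_\lambda)=0$, we have $\dim W\le p-1$.

**Definition 4.1** A vector $v$, and also its direction $v/\|v\|$, *excludes* $x\in X_\delta$ if
$$\|v-u\|_y\le1/2\quad\text{and}\quad g_i^Tv\le-\delta/2\ \text{ for all }i.$$
A set of directions *excludes* $X_\delta$ if each point of $X_\delta$ is excluded by one of its elements.

**Lemma 4.2** *There are constants $c_1,c_2\in(0,1/2]$ such that the following hold for $x\in X_\delta$.*

1. *If the direction $d$ excludes $x$, then $\operatorname{dist}(x,A(d))\ge c_1\delta$.*
2. *If $\|v-u\|_y\le c_2$ and $\|\pi_W(v-u)\|\le c_2\delta$, then $v$ excludes $x$.*

*Proof* 1. Let $d=v/\|v\|$, where $v$ excludes $x$, and let $x'\in X$ satisfy $\|x'-x\|<c_1\delta$. For small $c_1$, (5) gives
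$$\|x'+v-y\|_y\le\|v-u\|_y+\|x'-x\|_y\le1/2+C_1c_1<1.$$
Hence $x'+v\in X$. Since $\|v\|\le(C_1+1)\sqrt\delta\le(C_1+1)L$, for small $c_1$ we also have
$$\nabla f_i(x')^Tv\le-\delta/2+L^2(C_1+1)c_1\delta<0\quad\text{for all }i.$$
Thus $x'+\tau v$ is feasible and dominates $x'$ for small $\tau>0$, so $x'\notin A(d)$.

2. By Lemma 4.1,
$$g_i^Tv=g_i^Tu+g_\lambda^T(v-u)+(g_i-g_\lambda)^T\pi_W(v-u)\le-\delta+(C_1+2L)c_2\delta.$$
Take $c_2=1/(2C_1+4L)$. □

**Proposition 4.1** *Some set of at most $C\delta^{-(n-1)/2}$ directions, independent of $X$ and $f$, excludes $X_\delta$.*

*Proof* Take a $(c_2\sqrt\delta/C_1^2)$-net of the sphere of this size. For $x\in X_\delta$ we have $0<\|u\|\le C_1\sqrt\delta$. Hence some $d$ in the net gives a vector $v=\|u\|d$ with $\|v-u\|\le c_2\delta/C_1$. Apply (5) and Lemma 4.2(2). □

To improve on this, we show that few essentially different norms $\|\cdot\|_y$ have a unit ball of small volume.

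**Lemma 4.3** *There are $y_1,\dots,y_J\in Y_\delta$, with unit balls $E_j=\{w:\|w\|_{y_j}\le1\}$, such that*

1. *each $y\in Y_\delta$ satisfies $\frac12\|\cdot\|_{y_j}\le\|\cdot\|_y\le2\|\cdot\|_{y_j}$ for some $j$;*
2. $\sum_j(\operatorname{vol}E_j)^{-1}\le C\delta^{-n}$.

*Proof* For $y\in Y_\delta$, the ellipsoid $Q(y)=\{y':\|y'-y\|_y\le1/8\}$ lies in $\operatorname{int}X$ and contains a ball of radius $\delta/(8C_1)$. So there is a finite maximal family of pairwise disjoint ellipsoids $Q(y_1),\dots,Q(y_J)$. Every $Q(y)$ meets some $Q(y_j)$. Comparing both norms with the norm at a common point gives item 1, because $(8/7)^2<2$.

On $Q(y_j)$, the Hessian of $\Phi$ lies between $\frac14\nabla^2\Phi(y_j)$ and $4\nabla^2\Phi(y_j)$. The map $\nabla\Phi$ is injective, and $\det\nabla^2\Phi(y_j)=(\operatorname{vol}B(0,1)/\operatorname{vol}E_j)^2$. Therefore the sets $\nabla\Phi(Q(y_j))$ are disjoint, and
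$$\operatorname{vol}\nabla\Phi(Q(y_j))=\int_{Q(y_j)}\det\nabla^2\Phi\ge\frac c{\operatorname{vol}E_j}.$$
For $y'\in Q(y_j)$ and $\|w\|=1$, integration along the segment from $y_j$ to $y'$ gives
$$w^T(\nabla\Phi(y')-\nabla\Phi(y_j))\le4\|w\|_{y_j}\|y'-y_j\|_{y_j}\le C_1/\delta.$$
All the images therefore lie in $B(0,(L+1+C_1)/\delta)$. Adding their volumes proves item 2. □

**Proposition 4.2** *Let $\Lambda=\log(2+1/\delta)$. Some set of at most $C\delta^{-n/4-(p-1)/2}\sqrt\Lambda$ directions, depending on $X$ but not on $f$, excludes $X_\delta$.*

*Proof* Given $x\in X_\delta$, choose $j$ for its point $y$ as in Lemma 4.3(1). Then $u\in2C_1E_j$. By Lemma 4.2(2), every vector in $u+R$ excludes $x$, where
$$R=\{w\in\tfrac{c_2}2E_j:\|\pi_Ww\|\le c_2\delta\}.$$
It suffices to construct, without reference to $f$, a set of vectors that meets every such set $u+R$. Its nonzero elements supply the directions.

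Put $\omega=\delta^{n/4}\sqrt\Lambda$. Call $j$ *thin* if $\operatorname{vol}E_j\le\omega\delta^{n/2}$, and *thick* otherwise.

*Thin indices.* By Lemma 4.3(2), there are at most $C\omega\delta^{-n/2}=C\delta^{-n/4}\sqrt\Lambda$ thin indices. For each of them, choose coordinates that are orthonormal for $\|\cdot\|_{y_j}$, and tile $\mathbb R^n$ by cubes of diameter $c_2/2$ in this norm. Let $\Gamma_j$ be the set of vertices of the cubes that meet $2C_1E_j$, so that $|\Gamma_j|\le C$.

Put $M=\lceil p/\sqrt\delta\rceil$. Let $V_j$ consist of all convex combinations of $p$ elements of $\Gamma_j$ whose weights are multiples of $1/M$. Then
$$|V_j|\le|\Gamma_j|^p(M+1)^{p-1}\le C\delta^{-(p-1)/2}.$$

We check that $V_j$ meets $u+R$. The vector $u$ lies in one of the cubes. Since $\dim W\le p-1$, Carathéodory's theorem gives vertices $b_1,\dots,b_p$ of this cube and $\mu\in\Delta$ with $\pi_Wu=\sum_k\mu_k\pi_Wb_k$. Round $\mu$ to $\mu'\in\Delta\cap M^{-1}\mathbb Z^p$ with $|\mu_k'-\mu_k|\le1/M$ for all $k$. The vector $v=\sum_k\mu_k'b_k\in V_j$ lies in the same cube, so $v-u\in\frac{c_2}2E_j$. Moreover, by (5),
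$$\|\pi_W(v-u)\|=\Big\|\sum_k(\mu_k'-\mu_k)\pi_W(b_k-u)\Big\|\le\frac pM\cdot\frac{c_2\sqrt\delta}2\le c_2\delta.$$
Hence $v\in u+R$.

*Thick indices.* The projection $\pi_W(\frac{c_2}2E_j)$ lies in a ball of radius $\sqrt\delta$ in $W$. It is therefore covered by at most $C\delta^{-(p-1)/2}$ closed sets of diameter at most $c_2\delta$. The preimage $Z$ in $\frac{c_2}2E_j$ of one of these sets has volume at least $c\,\delta^{(p-1)/2}\operatorname{vol}E_j$. For $w_0\in Z$, the symmetry and convexity of $E_j$ give $\frac12(Z-w_0)\subseteq R$. Thus
$$\operatorname{vol}R\ge c\,\delta^{(p-1)/2}\,\omega\,\delta^{n/2}.$$

The convex set $u+R$ lies in $B(0,(C_1+1)\sqrt\delta)$. It occupies at least a fraction $\eta=c\,\delta^{(p-1)/2}\omega$ of that ball, where we take $c$ small enough that $\eta\le1/2$. By Theorem 2.3, a single set of at most
$$C\eta^{-1}\log(1/\eta)\le C\delta^{-n/4-(p-1)/2}\sqrt\Lambda$$
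vectors meets $u+R$ whenever $j$ is thick.

The union of this set and the sets $V_j$ for thin $j$ has the required size. □

**Proposition 4.3** *Some set of at most $C\delta^{-(p-1)/2}$ directions, depending on $X$ and $f$, excludes $X_\delta$.*

*Proof* Let $z=z(\lambda)$ and $z'=z(\lambda')$. Strong convexity and the two optimality conditions give
$$\|z'-z\|^2\le(\nabla f_\lambda(z')-\nabla f_\lambda(z))^T(z'-z)\le(\nabla f_\lambda(z')-\nabla f_{\lambda'}(z'))^T(z'-z).$$
Hence $\|z(\lambda)-z(\lambda')\|\le L\|\lambda-\lambda'\|_1$.

Put $c_3=1/(9LC_1)$, and divide $\Delta$ into at most $C\delta^{-(p-1)/2}$ pieces of $\ell_1$-diameter at most $c_3\sqrt\delta$. By Lemma 4.1(4), the points $x\in X_\delta$ whose weights lie in one piece are contained in a ball of radius $C\sqrt\delta$. We can therefore divide $X_\delta$ into at most $C\delta^{-(p-1)/2}$ classes, within each of which
$$\|x-x'\|\le c_3\sqrt\delta,\qquad\|\lambda-\lambda'\|_1\le c_3\sqrt\delta.$$
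Here primes mark the objects attached to $x'$.

For two points of one class, Lemma 4.1(1) gives
$$\|\delta\nabla\Phi(y')-\delta\nabla\Phi(y)\|\le(1+2L)c_3\sqrt\delta\le\sqrt\delta/3.$$
With $\rho=\|y'-y\|_y$, Theorem 2.2(2) and (5) imply $\rho^2/(1+\rho)\le\rho/3$, so $\rho\le1/2$. By Theorem 2.2(1), any two norms attached to a class agree within a factor of 2.

Fix one of these norms. All steps $u$ of the class have length at most $2C_1$ in it, so the class splits into at most $C$ subclasses in which steps differ by at most $1/4$. Select one point $x'$ from each nonempty subclass. For every $x$ in that subclass, $\|u'-u\|_y\le1/2$ and
$$g_i^Tu'\le\nabla f_i(x')^Tu'+L\|x-x'\|\|u'\|\le-\delta+Lc_3C_1\delta\le-\delta/2.$$
Thus $u'$ excludes the entire subclass. □

*Proof of the upper bounds in Theorem 3.1* Choose one of Propositions 4.1–4.3, and let $D$ be the union of its sets over the scales (4). By Lemma 4.2(1), every $x\in X$ satisfies
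$$\operatorname{dist}(x,\mathcal E(X))>\varepsilon\ \Longrightarrow\ \operatorname{dist}(x,A(d))>\frac{c_1\varepsilon^2}{32n}\ \text{ for some }d\in D. \tag{8}$$
Hence the error of $D$ is at most $\varepsilon$. Summing a geometric series bounds $|D|$ by
$$C\varepsilon^{-(n-1)},\qquad C\varepsilon^{-(n/2+p-1)}\sqrt{\log(1/\varepsilon)},\qquad C\varepsilon^{-(p-1)},$$
respectively. The remaining upper bounds follow from $K_2\le K_1\le K_0$. □

## 5 Optimality of the Exponents

We give one construction for each part of Theorem 3.1. In this section $\eta>0$ is sufficiently small, and all constants depend only on $n$.

Each feasible set below lies between two concentric balls $B(o,c)$ and $B(o,\varrho)$, where $\varrho=\varrho(n)$. The objectives are 1-strongly convex, with uniformly bounded and uniformly Lipschitz gradients. Replacing $X$ by $(X-o)/\varrho$ and $f$ by $\varrho^{-2}f(o+\varrho\,\cdot)$ makes these problems admissible for suitable $r_0(n)$ and $L_0(n)$, and divides all errors by $\varrho$.

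**Proposition 5.1** *If $|D|\le c\,\eta^{-(n-1)}$, then $D$ has error at least $\eta$ for some quadratic problem on a cube.*

*Proof* The caps of angular radius $\arctan\eta$ around the points $\pm d$, $d\in D$, do not cover the sphere. Choose orthonormal coordinates in which $e_1$ is uncovered, and let
$$X=[-1,1]\times[0,2]^{n-1},\qquad f_i(y)=\tfrac12\|y\|^2-\eta y_1+\sum_{j\ge2}y_j\quad\text{for all }i.$$
Then $\mathcal E(X)=\{\eta e_1\}$. Any $y\in X$ that dominates $0$ satisfies $\sum_{j\ge2}y_j<\eta y_1$, so its angle with $e_1$ is less than $\arctan\eta$. It is therefore parallel to no $d\in D$, and $0\in\mathcal E_D(X)$. □

The second construction is a body with many curved ridges. Different points of the ridges require different directions.

**Proposition 5.2** *Let $\gamma=\min\{n-1,\,n/2+p-1\}$. There are a convex body $X$ and a family of quadratic objectives $f$, both depending on $\eta$, such that every $D$ with $|D|\le c\,\eta^{-\gamma}$ has error at least $c\,\eta$ for some member of the family.*

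*Proof* Put $q=\min\{p,\lceil n/2\rceil\}$, $l=\min\{q,n-q\}$ and $m=n-q-l$. If $n\ge2p$, then $q=l=p$. Otherwise $q=\lceil n/2\rceil$, $l=\lfloor n/2\rfloor$ and $m=0$. In both cases
$$\gamma=q+l-1+m/2.$$

*Step 1: the feasible set.* Let $\Sigma\subseteq[0,1]^m$ be nonempty. For each $\sigma\in\Sigma$, let $h_\sigma\in(0,1]$ be at most the distance from $\sigma$ to every other point of $\Sigma$. For $(a,w)\in\mathbb R\times\mathbb R^m$, define
$$\phi(a,w)=\sup_{\sigma\in\Sigma}\big(2\sigma^Tw-\|\sigma\|^2a+h_\sigma\|w-a\sigma\|\big).$$
When $m=0$, this means $\Sigma=\{0\}$ and $\phi=0$. The function $\phi$ is convex, positively homogeneous and $C$-Lipschitz. At the point $(1,\sigma)$ with $\sigma\in\Sigma$, the term indexed by $\sigma'$ equals
$$\|\sigma\|^2-\|\sigma-\sigma'\|^2+h_{\sigma'}\|\sigma-\sigma'\|\le\|\sigma\|^2,$$
with equality for $\sigma'=\sigma$. Hence $\phi(a,a\sigma)=a\|\sigma\|^2$ for $a>0$.

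Let $X$ consist of the points $(s,t,w)\in[1,4]^q\times\mathbb R^l\times[-4,4]^m$ such that
$$s_1^2+\phi(s_1,w)\le t_1\le T,\qquad s_j^2\le t_j\le T\quad(2\le j\le l). \tag{9}$$
Here $T=T(n)$ is chosen to exceed all the lower bounds in (9) by at least 2.

*Step 2: the objectives.* Put $\Sigma_\eta=\{\sigma\in\Sigma:h_\sigma^2\ge2\eta\}$. Consider the triples $(\sigma,a,\alpha)$ with
$$\sigma\in\Sigma_\eta,\qquad a\in[2,3]^l,\qquad\alpha\in\{1\}\times[1,2]^{q-1},$$
where $a_1,\dots,a_l$ and $\alpha_2,\dots,\alpha_q$ are multiples of $2q\eta$. Their number is at least
$$c\,|\Sigma_\eta|\,\eta^{-(q+l-1)}. \tag{10}$$
To each triple we attach a point $x\in X$. It has $s_j=a_j$ for $j\le l$, $s_q=2$ if $q>l$, and $w=a_1\sigma$, and each $t_j$ equals its lower bound in (9).

For $v=(\dot s,\dot t,\dot w)$, define the linear forms
$$N_1(v)=\dot t_1-2a_1\dot s_1-2\sigma^T\dot w+\|\sigma\|^2\dot s_1,\qquad N_j(v)=\dot t_j-2a_j\dot s_j\quad(2\le j\le l),$$
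$$S_i(v)=\dot s_i-\alpha_i\dot s_1\quad(2\le i\le q),\qquad S_1=-\sum_{i=2}^qS_i,$$
$$G_i(v)=\sum_{j=1}^lN_j(v)+S_i(v)-\eta\dot s_1\quad(1\le i\le q).$$
The objectives of the triple are $f_i(y)=G_i(y-x)+\frac12\|y-x\|^2$ for $i\le q$, and $f_i=f_1$ for $i>q$.

*Step 3: the point $x$ is far from the efficient set.* Let $y=(s,t,w)\in X$ with $\|y-x\|<1$. Move $s$ to $s+\tau\alpha$ and $w$ to $(1+\tau/s_1)w$, keeping the excess of each $t_j$ over its lower bound fixed. This curve stays in $X$ for small $\tau\ge0$. By the homogeneity of $\phi$, it is smooth, and its initial velocity $V(y)$ has the components
$$\dot s=\alpha,\qquad\dot w=w/s_1,\qquad\dot t_1=2s_1+\phi(s_1,w)/s_1,\qquad\dot t_j=2\alpha_js_j\quad(j\ge2).$$
The map $V$ is bounded by $C$ and is $C$-Lipschitz on $X$. All $N_j$ and $S_i$ vanish at $V(x)$, so $G_i(V(x))=-\eta$. Consequently
$$\nabla f_i(y)^TV(y)\le-\eta+C\|y-x\|\quad\text{for all }i.$$
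When the right side is negative, $y$ is dominated by nearby points of the curve. Thus $\operatorname{dist}(x,\mathcal E(X))\ge c\,\eta$.

*Step 4: a direction serves at most one triple.* Suppose that $x+v\in X$ dominates $x$. Then $G_i(v)<0$ for all $i\le q$. Using (9) and the term of $\phi$ indexed by $\sigma$, we also get
$$N_1(v)\ge h_\sigma\|\dot w-\dot s_1\sigma\|,\qquad N_j(v)\ge0\quad(2\le j\le l).$$
Averaging the $G_i$ gives $\sum_jN_j(v)<\eta\dot s_1$, so $\dot s_1>0$. These inequalities are positively homogeneous, and we may rescale $v$ so that $\dot s_1=1$. The rescaled vector depends only on the line $\mathbb Rv$.

We now have $S_i(v)<\eta$ for all $i$, and $\sum_iS_i=0$. Therefore
$$\|\dot w-\sigma\|<\eta/h_\sigma\le h_\sigma/2,\qquad|\dot s_i-\alpha_i|<q\eta,\qquad0\le N_j(v)<\eta.$$
The first inequality determines $\sigma$, because distinct points of $\Sigma$ satisfy $\|\sigma-\sigma'\|\ge\max\{h_\sigma,h_{\sigma'}\}$. The second determines $\alpha$ and shows that every $\dot s_i\ge1/2$. The third then confines each $a_j$ to an interval of length at most $\eta$, and so determines $a$.

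It follows that if $|D|$ is less than the number of triples, some triple has $x\in\mathcal E_D(X)$ for its own objectives. By Step 3, the error is then at least $c\,\eta$. Finally, take $\Sigma=h\mathbb Z^m\cap[0,1]^m$ and $h_\sigma=h=\sqrt{2\eta}$. Then (10) is at least $c\,\eta^{-\gamma}$. □

*Remark 5.1* For $n\le2p$, we have $m=0$, and this body does not depend on $\eta$. For $n>2p$, a single body still attains the exponent. For each sufficiently large $j$, put into $\Sigma$ the points of $2^{-j}\mathbb Z^m\cap[0,1]^m$ with $\frac1{2j+1}\le\sigma_1\le\frac1{2j}$, and give them $h_\sigma=2^{-j}$. There are at least $c\,2^{jm}/j^2$ such points. By (10), the resulting body needs at least $c\,\varepsilon^{-\gamma}/\log^2(1/\varepsilon)$ directions for every small $\varepsilon$.

**Proposition 5.3** *Let $q=\min\{n,p\}$. There is a fixed problem on a cube for which every $D$ with error less than $\eta$ satisfies $|D|\ge c\,\eta^{-(q-1)}$.*

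*Proof* Write $y=(s,t,w)\in\mathbb R^{q-1}\times\mathbb R\times\mathbb R^{n-q}$ and $\zeta=s/(1+t)$. Let $b_1,\dots,b_q$ be the vertices of a regular simplex $\Theta\subseteq\mathbb R^{q-1}$ centered at $0$, with $\|b_i\|=\beta$. Put
$$X=[-\beta,\beta]^n,\qquad f_i(y)=\|\zeta-b_i\|^2+t^2+\|w\|^2\quad(i\le q),$$
and $f_i=f_1$ for $i>q$. As $\beta\to0$, the Hessians tend to $2I$ uniformly on $X$. Fix $\beta=\beta(n)\le1/2$ so that they lie between $I$ and $3I$.

A point with $t\ne0$ is dominated by $(\zeta',0,0)$, where $\zeta'$ is the projection of $\zeta$ onto $\Theta$. Hence, for each $\xi\in\frac12\Theta$, the feasible point $x=((1+\eta)\xi,\eta,0)$ is at distance at least $\eta$ from $\mathcal E(X)$.

If the error of $D$ is less than $\eta$, then $x$ is dominated by a feasible point $x+v$, where $v=(\dot s,\dot t,\dot w)$ is a multiple of an element of $D$. Strong convexity gives $\nabla f_i(x)^Tv<0$, that is,
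$$\frac{(\xi-b_i)^T(\dot s-\xi\dot t)}{1+\eta}+\eta\dot t<0\qquad(i\le q).$$
Since $\Theta$ contains a ball of radius $c$ around $\xi$, maximizing over $i$ yields $c\|\dot s-\xi\dot t\|<-\eta\dot t$. Thus $\dot t\ne0$ and $\|\dot s/\dot t-\xi\|\le C\eta$. The ratio $\dot s/\dot t$ depends only on the element of $D$. So $|D|$ balls of radius $C\eta$ cover $\frac12\Theta$, and comparing volumes proves the claim. □

*Proof of the lower bounds in Theorem 3.1* Apply Propositions 5.1–5.3 with $\eta$ equal to a sufficiently large constant multiple of $\varepsilon$, and rescale as described at the start of this section. □

## 6 Convergence with Finitely Many Lines

An implementation must also discretize $P(d)$. As noted in [17], the discretized unions may have empty intersection, which is why an iterated limit is used there. Thickening the unions allows both discretizations to be refined together.

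Let $P^\kappa(d)\subseteq P(d)$ be a finite $\kappa$-net of $P(d)$, and put
$$\mathcal E_D^{\kappa,\theta}(X)=\Big\{x\in X:\operatorname{dist}\Big(x,\bigcup_{x'\in P^\kappa(d)}\mathcal E(X(d,x'))\Big)\le\theta\ \text{ for all }d\in D\Big\}.$$

**Lemma 6.1** *Let $X$ be a convex body, and let each $f_i$ be continuous and strictly convex. For every $\theta\in(0,1]$ there is $\kappa(\theta)>0$ such that $\mathcal E(X)\subseteq\mathcal E_D^{\kappa,\theta}(X)$ for all $D$ and all $\kappa\le\kappa(\theta)$. For admissible problems, one may take $\kappa(\theta)=r\theta^2/(4L)$.*

*Proof* We may assume that $B(0,r)\subseteq X\subseteq B(0,1)$ and $\kappa\le r$. Let $x=z(\lambda)\in\mathcal E(X)$ and $d\in D$. The ball $B((1-\kappa/r)x,\kappa)$ lies in $X$, and some line of the discretization meets it at a point $x'$. Then $\|x'-x\|\le2\kappa/r$. The minimizer $z'$ of $f_\lambda$ on the feasible part of that line is efficient there, and $f_\lambda(z')\le f_\lambda(x')$.

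For admissible problems, this gives $\frac12\|z'-x\|^2\le f_\lambda(z')-f_\lambda(x)\le2L\kappa/r$, as required.

In general, $f_\lambda(z')-f_\lambda(x)\to0$ as $\kappa\to0$, uniformly in $\lambda$ and $d$. The map $z(\cdot)$ is continuous by compactness and the uniqueness of minimizers. Hence $f_\lambda(z)-f_\lambda(z(\lambda))$ has a positive lower bound on the compact set $\{(\lambda,z)\in\Delta\times X:\|z-z(\lambda)\|\ge\theta\}$. It follows that $\|z'-x\|<\theta$ for small $\kappa$. □

**Corollary 6.1** *Let $(X,f)$ be admissible, and let $D$ be any of the sets constructed in Section 4 for a small error $\varepsilon$. If $\theta=c_1\varepsilon^2/(32n)$ and $\kappa=r\theta^2/(4L)$, then $\mathcal E_D^{\kappa,\theta}(X)$ contains $\mathcal E(X)$ and is within Hausdorff distance $\varepsilon$ of it.*

*Proof* Combine Lemma 6.1 with (8), noting that each discretized union is contained in $A(d)$. □

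Convergence without a rate needs neither smoothness nor a polyhedral feasible set.

**Theorem 6.1** *Let $X$ be a convex body, and let each $f_i$ be continuous and strictly convex. Let $D_M\subseteq\mathbb S^{n-1}$ satisfy $d_H(D_M,\mathbb S^{n-1})\to0$, let $\theta_M\to0$, and suppose that*
$$\mathcal E(X)\subseteq Z_M\subseteq\{x\in X:\operatorname{dist}(x,A(d))\le\theta_M\text{ for all }d\in D_M\}.$$
*Then $d_H(Z_M,\mathcal E(X))\to0$.*

*Proof* Otherwise, along a subsequence, points $x_M\in Z_M$ converge to some $x\in X\setminus\mathcal E(X)$. By strict convexity and continuity, there is $z\in\operatorname{int}X$ with $f_i(z)<f_i(x)$ for all $i$. Choose $\rho>0$ so that $B(z,2\rho)\subseteq X$ and every point of this ball dominates every point of $B(x,\rho)\cap X$.

For large $M$, some $d\in D_M$ has a multiple $v$ with $\|v-(z-x)\|\le\rho$. Each $x'\in B(x,\rho)\cap X$ is then dominated by $x'+v$. Thus $A(d)$ misses $B(x,\rho)$, which contradicts $\operatorname{dist}(x_M,A(d))\le\theta_M$ for large $M$. □

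*Remark 6.1* The theorem applies to $\mathcal E_{D_M}(X)$, and to $\mathcal E_{D_M}^{\kappa_M,\theta_M}(X)$ when $\kappa_M\le\kappa(\theta_M)$. It also extends [17, Proposition 5.5] to all convex bodies, since by Lemma 6.1 each inner limit in that statement lies between $\mathcal E(X)$ and $\operatorname{cl}A(d)$.

## 7 Special Case: A Fixed Polytope

For a fixed polytope, the exponent of Theorem 3.1(3) can be reached without knowing the objectives. The constant then depends on the polytope. As in [12], we start from generators of its tangent cones.

**Theorem 7.1** *Let $X$ be a polytope with $B(0,r)\subseteq X\subseteq B(0,1)$, and let $\varepsilon>0$ be sufficiently small. There is a set of at most $C(X,p,L)\,\varepsilon^{-(\min\{n,p\}-1)}$ directions whose error is at most $\varepsilon$ for every admissible $f$. This order cannot be improved for a cube when $L\ge L_0$.*

*Proof* There are finitely many cones $\operatorname{cone}(X-x)$, $x\in X$. Fix a finite set of unit generators for each, and let $\Gamma$ be the union of these sets. Each vector $w$ in one of the cones is a nonnegative combination of linearly independent generators of that cone. Its coefficients therefore sum to at most $C_X\|w\|$, where $C_X$ depends only on $X$.

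Let $\operatorname{dist}(x,\mathcal E(X))>\varepsilon$, and let $G$ be the matrix with rows $g_i^T$. Apply the preceding bound to the vector $z-x$ in (3). We obtain a convex combination $\bar w$ of the generators at $x$ such that every entry of $G\bar w$ is at most $-\varepsilon/(2C_X)$.

Move $G\bar w$ as far as possible in the direction $-(1,\dots,1)$ within the convex hull of the images of these generators. The resulting point lies in a face of dimension at most $p-1$. We may thus assume that $\bar w$ uses at most $p$ generators.

Round its weights to multiples of $1/M$, where $M=\lceil4pLC_X/\varepsilon\rceil$. This changes each entry of $G\bar w$ by at most $pL/M$, so the result is a feasible direction of strict descent for all objectives. There are at most $|\Gamma|^p(M+1)^{p-1}$ such rounded combinations, which proves the bound for $p\le n$.

For $p>n$, use the upper bound in Theorem 3.1(1). The last assertion follows from Proposition 5.3. □

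## 8 Conclusions

For smooth, strongly convex MOPs on convex bodies, we have found the optimal worst-case exponent for the number of directions in line decomposition at three levels of information. Knowing the feasible set lowers the exponent exactly when $n>2p$. Knowing the objectives as well lowers it to $\min\{n,p\}-1$. The same accuracy is reached with finitely many lines after thickening. Proposition 5.3 also shows that the exact recovery from finitely many directions found in [17] for a special quadratic problem does not extend to all smooth, strongly convex problems.

Two questions remain open. We do not know whether the factor $\sqrt{\log(1/\varepsilon)}$ in Theorem 3.1(2) is necessary; it enters only through Theorem 2.3. We also do not know how efficiently the adapted directions can be computed.
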